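# Data-Dependent Partitions in Dynamic Specification Testing: A Sharp Information Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies Pearson tests of a conditional distribution when the cells are chosen from a stationary ergodic time series. Let $I$ be the log density ratio, at the observed value, between the law of the regressors given the past at some fixed lag and their marginal law. If $\int_0^\infty P(I>s^2)^{1/2}ds<\infty$, the marked empirical process with bounded martingale-difference marks converges weakly over every separable VC class. Convergent partitions from such a class, with a fixed number of nondegenerate cells, then leave the chi-squared limit unchanged. No mixing rate or bounded conditional density is needed. The condition is the best possible one on the tail of $I$. Every tail bound with a divergent integral admits a correctly specified model in which splitting one regressor at its sample median leads to rejection with probability tending to one along a subsequence. Under stationarity and ergodicity alone, convergent cells formed from boundedly many members of a separable class are always valid if and only if the class has finite Littlestone dimension.

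## 1. Introduction

We study whether the cells of a Pearson specification test may be chosen from the data when the regressors depend on past responses. Delgado and Vainora (2022) test a conditional distribution model by tabulating the Rosenblatt transform $U_t=F_{\theta_0}(Y_t\mid X_t)$ against a partition of the regressor space. For independent observations, they show that the partition may be estimated from the same sample, provided that it converges and its cells belong to a Vapnik–Chervonenkis (VC) class.

Time series are a leading application of this transform (Diebold, Gunther and Tay, 1998; Bai, 2003). In a correctly specified dynamic model the $U_t$ are still independent and uniform. With fixed cells, the table residuals are martingales, and stationarity and ergodicity give the chi-squared limit. The same assumptions give uniform convergence of cell frequencies over VC classes (Adams and Nobel, 2010). One might therefore expect estimated cells to be harmless as well.

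They are not, even if they are computed from the regressors alone. Suppose that a regressor follows a bisection search, moving right after a small $U_t$ and left after a large one. After $b$ steps, one cutpoint separates the two kinds of observation perfectly. A run with $b\gg\sqrt n$ can distort the test while occupying a vanishing fraction of the sample. However, the last regressor in the run is predictable to $b$ binary digits. This suggests measuring the information that the past carries about the regressors.

Let $I_t$ be that information density, defined in Section 2. Our main result identifies

$$\int_0^\infty P(I_t>s^2)^{1/2}\,ds<\infty \tag{1}$$

as the exact condition on its tail. Under (1), the marked empirical process with bounded marks converges over every separable VC class. The Pearson test then keeps its usual limit, with known parameters and, under smoothness and rank conditions, with estimated ones. For every tail bound that does not imply (1), a single median split can invalidate the test. In particular, finite mutual information is not enough. We also characterize the classes of cells that need nothing beyond stationarity and ergodicity.

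Random cells with independent data were treated by Pollard (1979) and Andrews (1988), and recently for regression models by Delgado and Raiola (2026). For time series, there are two established routes to the required functional limit theorem. One imposes a rate of absolute regularity (Arcones and Yu, 1994; Rio, 1998). The other uses the martingale structure together with bounded conditional densities (Koul and Stute, 1999; Domínguez and Lobato, 2003), or with a bound on conditional variances that is uniform over increments (Levental, 1989; Nishiyama, 2000; Escanciano, 2007). Condition (1) involves only the logarithm of a conditional density, at the observed point and at one lag. In an ergodic autoregression of any finite order, it follows from moments of order greater than one of the log-likelihood contribution and of $\log(1+|Y_t|)$.

The closest methods come from online learning. The bisection example is classical there (Littlestone, 1988; Rakhlin, Sridharan and Tewari, 2015). Haghtalab, Roughgarden and Shetty (2021) introduced the idea of embedding adaptively chosen points with bounded conditional densities in a larger independent sample; see also Block and Polyanskiy (2023) for divergence constraints. Those papers prove regret bounds. We use an exact version of the embedding to obtain a maximal inequality that has no factor $\log n$ and is sensitive to how often each level of information occurs. Both features are needed for weak convergence under (1). The integral in (1) is the Lorentz $L_{2,1}$ functional of $(I_t^+)^{1/2}$. The same functional appears, for a different variable, in the multiplier central limit theorem (Ledoux and Talagrand, 1986).

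Section 2 introduces the model and the functional limit theorem. Sections 3 and 4 apply it to estimated cells and estimated parameters. Section 5 shows that (1) is sharp, Section 6 treats unrestricted ergodic models, and Section 7 concludes. Proofs are in the Appendix.

## 2. The Marked Process

Let $\{W_t\}_{t\in\mathbb Z}$ take values in a Polish space, and let $\mathcal H_t=\sigma(W_s:s\le t)$. The response $Y_t\in\mathbb R$ and the regressors $X_t\in\mathbb R^k$ are components of $W_t$, observed for $t=1,\dots,n$. The regressors may include lagged responses. Write $P_X$ for the law of $X_t$. The null hypothesis is

$$H_0:\quad P(Y_t\le y\mid\mathcal H_{t-1},X_t)=F_{\theta_0}(y\mid X_t)\quad\text{for some }\theta_0\in\Theta\subset\mathbb R^p.$$

**A0:**

(i) $\{W_t\}$ is strictly stationary and ergodic.

(ii) $F_\theta(y\mid x)$ is jointly Borel measurable and continuous in $y$.

Put $U_t(\theta)=F_\theta(Y_t\mid X_t)$ and $U_t=U_t(\theta_0)$. Under $H_0$, $U_t$ is uniform and independent of $(\mathcal H_{t-1},X_t)$.

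We call integrable variables $w_t=w(W_t,W_{t-1},\dots)$ *marks* if $E[w_t\mid\mathcal H_{t-1},X_t]=0$. Examples are $1\{U_t\le u\}-u$ under $H_0$, and the errors of a dynamic regression. The marked empirical process is

$$R_n(C)=n^{-1/2}\sum_{t=1}^n w_t1_C(X_t).$$

A class of Borel sets is *separable* if each of its indicators is the pointwise limit of a sequence from a fixed countable subclass. Half-lines and rectangles form separable VC classes.

**A1:** For some integer $r\ge1$:

(i) The law of $X_t$ given $\mathcal H_{t-r}$ has almost surely a density $g_t$ with respect to $P_X$.

(ii) The information density $I_t=\log g_t(X_t)$ satisfies (1).

The mean of $I_t$ is the mutual information between $X_t$ and $\mathcal H_{t-r}$. By the Cauchy–Schwarz inequality, A1(ii) holds if $E[I_t^+\log^{1+\eta}(1+I_t^+)]<\infty$ for some $\eta>0$. The lag is needed because a vector of lagged responses is degenerate given the recent past.

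**Theorem 1.** *Suppose that A0(i) and A1(i) hold, and let $\mathcal C$ be a separable VC class. Assume either that*

*(a) the marks are bounded and A1(ii) holds, or that*

*(b) $E[\{(1+w_t^2)(1+I_t^+)\}^{1+\eta}]<\infty$ for some $\eta>0$.*

*Then*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}E\sup_{C,C'\in\mathcal C:\ P_X(C\triangle C')<\delta}|R_n(C)-R_n(C')|=0, \tag{2}$$

*and $R_n$ converges weakly in $\ell^\infty(\mathcal C)$ to a tight centered Gaussian process with covariance $E[w_t^21_{C\cap C'}(X_t)]$.*

The proof sorts the observations by their information. After thinning, those with $I_t\le h$ can be generated by selecting from an independent sample of size about $ne^h$. If the observations under consideration have frequency $\pi$, their contribution to $\sup|R_n|$ is at most of order $\{\pi(h+\log(1/\pi))\}^{1/2}$. Summing over geometric values of $h$ leads to (1).

**Corollary 1.** *Let $\{Y_t\}$ be stationary and ergodic, $\mathcal H_t=\sigma(Y_s:s\le t)$, and $X_t=(Y_{t-1},\dots,Y_{t-k})$. Suppose that $Y_t$ has a Lebesgue density $f_t$ given $\mathcal H_{t-1}$. If $\log^+f_t(Y_t)$ and $\log(1+|Y_t|)$ have finite moments of some order greater than one, then A1 holds with $r=k+1$.*

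The series need not be Markov or mixing, and $Y_t$ need not have a finite mean. The next corollary covers the processes behind conditional Kolmogorov statistics with known parameters.

**Corollary 2.** *Suppose that $H_0$, A0 and A1 hold, and let $\mathcal D$ be a separable VC class of subsets of $[0,1]\times\mathbb R^k$. Then*

$$n^{-1/2}\sum_{t=1}^n\Big[1_D(U_t,X_t)-\int_0^11_D(u,X_t)\,du\Big],\qquad D\in\mathcal D,$$

*converges weakly in $\ell^\infty(\mathcal D)$ to the same Gaussian process as under independent sampling.*

## 3. Data-Dependent Grouping

Fix $L\ge2$ and $0=\vartheta_0<\dots<\vartheta_L=1$, and put $v_\ell=\vartheta_\ell-\vartheta_{\ell-1}$. For a partition $\gamma=(\gamma_1,\dots,\gamma_J)$ of $\mathbb R^k$, with $J$ fixed, let $\hat q_j(\gamma)$ be the fraction of the $X_t$ in $\gamma_j$. Define

$$\hat\xi_{\ell j}(\gamma,\theta)=n^{-1/2}\sum_{t=1}^n\big[1\{\vartheta_{\ell-1}<U_t(\theta)\le\vartheta_\ell\}-v_\ell\big]1_{\gamma_j}(X_t),\qquad \hat X^2(\gamma,\theta)=\sum_{\ell,j}\frac{\hat\xi_{\ell j}^2(\gamma,\theta)}{v_\ell\,\hat q_j(\gamma)}.$$

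Let $\hat\Gamma$ be a partition computed measurably from the sample. We impose the conditions used for independent data.

**A2:**

(i) The cells of $\hat\Gamma$ belong to a fixed separable VC class.

(ii) For a fixed Borel partition $\Gamma$ and every $j$, $P_X(\hat\Gamma_j\triangle\Gamma_j)\to_P0$ and $q_j=P_X(\Gamma_j)>0$.

**Theorem 2.** *Under $H_0$ and A0–A2,*

$$\hat\xi(\hat\Gamma,\theta_0)=\hat\xi(\Gamma,\theta_0)+o_P(1),\qquad \hat X^2(\hat\Gamma,\theta_0)\to_d\chi^2_{J(L-1)}.$$

The partition may use all the regressors and all the responses.

## 4. The Feasible Test

We now estimate $\theta_0$ by the one-step procedure of Delgado and Vainora (2022). For $1\le\ell<L$, let

$$\varphi_\ell(x,\theta)=F_{\theta_0}\big(F_\theta^{-1}(\vartheta_\ell\mid x)\mid x\big),$$

and put $\varphi_0=0$ and $\varphi_L=1$.

**A3:**

(i) $\theta_0$ is interior to $\Theta$. There is a neighborhood $\mathcal N$ of $\theta_0$ and, for each $x$, an open interval on which every $F_\theta(\cdot\mid x)$, $\theta\in\mathcal N$, increases strictly from zero to one.

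(ii) Each $\varphi_\ell(x,\cdot)$ is differentiable at $\theta_0$, with gradient $\dot\varphi_\ell(x)$. On $\mathcal N$, $|\varphi_\ell(x,\theta)-\vartheta_\ell|\le G(x)\|\theta-\theta_0\|$, where $EG(X_t)<\infty$.

(iii) The $LJ\times p$ matrix $B$ with rows $-E[(\dot\varphi_\ell-\dot\varphi_{\ell-1})(X_t)^\top1_{\Gamma_j}(X_t)]$ has rank $p<J(L-1)$.

(iv) Estimators $\tilde\theta=\theta_0+O_P(n^{-1/2})$ and $\hat B=B+o_P(1)$ are available.

With $\hat\Lambda=\operatorname{diag}^{1/2}(v\otimes\hat q(\hat\Gamma))$, the one-step estimator is

$$\hat\theta^*=\tilde\theta+n^{-1/2}(\hat B^\top\hat\Lambda^{-2}\hat B)^{-1}\hat B^\top\hat\Lambda^{-2}\hat\xi(\hat\Gamma,\tilde\theta).$$

**Theorem 3.** *Under $H_0$ and A0–A3, $\hat X^2(\hat\Gamma,\hat\theta^*)\to_d\chi^2_{J(L-1)-p}$.*

The statistic and its critical values therefore need no correction for serial dependence. The expansion in $\theta$ used in the proof does not require A1. That assumption enters only through the estimated regressor cells.

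## 5. Sharpness

Take $k=1$ and $J=2$. The *median partition* has $\hat\Gamma_1=(-\infty,\hat M_n]$, where $\hat M_n$ is the $\lceil n/2\rceil$th order statistic of the regressors. It is the simplest case of the equal-count rules used by Delgado and Vainora (2022). It satisfies A2 whenever $X_t$ is stationary, ergodic and uniform on $[0,1]$.

**Theorem 4.** *Let $\psi:[0,\infty)\to(0,1]$ be nonincreasing, with $\int_0^\infty\psi(s^2)^{1/2}ds=\infty$. Fix the $\vartheta_\ell$, a family satisfying A0(ii) with $k=1$, and $\theta_0$. There is a process satisfying $H_0$, A0, and A1(i) with $r=1$, in which $X_t$ is uniform on $[0,1]$ and*

$$P(I_t>h)\le\psi(h)\qquad\text{for all }h\ge3,$$

*such that, for the median partition, $\hat X^2(\hat\Gamma,\theta_0)\to_P\infty$ along a subsequence. If A3(i)–(ii) hold, the same is true with any $\sqrt n$-consistent estimator in place of $\theta_0$.*

Together, Theorems 2 and 4 give an equivalence. Under $H_0$, A0, A1(i) and A2, a bound $P(I_t>h)\le\psi(h)$ for large $h$ guarantees the chi-squared limit if and only if $\int_0^\infty\psi(s^2)^{1/2}ds<\infty$.

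The construction inserts rare searches into an independent sequence of regressors. Each search uses many observations at coarse resolutions and few at fine ones, and the distortions from the different resolutions add up. A final batch of observations, carrying bounded information, moves the sample median to the point found by the search.

**Remark 1.** Take $\psi(h)=\{h(\log h)^2(\log\log h)^2\}^{-1}$ for large $h$. The resulting counterexample has finite mutual information, and even $E[I_t^+\log(1+I_t^+)]<\infty$.

The failure also occurs when the only regressor is the lagged response.

**Theorem 5.** *Let $L=2$ and $\vartheta_1=1/2$. There is a stationary, absolutely regular, first-order Markov chain $\{Y_t\}$, with uniform marginal and a transition density, that has the following properties. With $X_t=Y_{t-1}$ and $r=2$, $E(I_t^+)^a<\infty$ for every $0<a<1$. With the true transition law and the median partition,*

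$$\limsup_{n\to\infty}P\{\hat X^2(\hat\Gamma,\theta_0)>z\}>1/3\qquad\text{for every }z.$$

Thus, for first-order autoregressions too, the critical moment of $I_t^+$ is the first.

## 6. Cells That Are Valid in Every Model

Instead of restricting the process, one can restrict the cells. A class $\mathcal C$ *shatters a tree of depth $b$* if there are points $x(s_1,\dots,s_{i-1})$, $1\le i\le b$, indexed by sign sequences, with the following property. For each $s\in\{-1,1\}^b$, some $C\in\mathcal C$ satisfies

$$x(s_1,\dots,s_{i-1})\in C\iff s_i=1,\qquad i=1,\dots,b.$$

The *Littlestone dimension* is the supremum of these depths. It is at least the VC dimension. Let $\mathcal C^{[a]}$ denote the Boolean combinations of at most $a$ members of $\mathcal C$.

**Theorem 6.** *Fix the $\vartheta_\ell$, a family satisfying A0(ii), and $\theta_0$. For a separable class $\mathcal C$, the following are equivalent.*

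*(i) $\mathcal C$ has finite Littlestone dimension.*

*(ii) For every $a$, every process satisfying A0(i), and all bounded marks, $R_n$ converges weakly to a tight limit in $\ell^\infty(\mathcal C^{[a]})$.*

*(iii) For every $a$ and $J$, every process satisfying $H_0$ and A0, and every $\hat\Gamma$ with cells in $\mathcal C^{[a]}$ that satisfies A2(ii), $\hat X^2(\hat\Gamma,\theta_0)\to_d\chi^2_{J(L-1)}$.*

The sufficiency of (i) rests on an inequality of Alon et al. (2021).

**Remark 2.** Half-lines have VC dimension one and infinite Littlestone dimension. More generally, the proof shows that a class satisfying (i) distinguishes only countably many groups of regressor values, up to a null set. Cells that resolve a continuous regressor arbitrarily finely therefore require some further restriction on the process or on the rule that selects them.

## 7. Concluding Remarks

For stationary ergodic data, convergence of the partition and the VC property do not by themselves justify a Pearson test with estimated cells. Condition (1) restores the usual limits, and no weaker bound on the tail of the information density does so. In autoregressions it can be checked through logarithmic moments.

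The sharpness statement concerns classes of models defined by a tail bound. An individual model that violates A1 may still have the chi-squared limit, for instance because it mixes quickly. Our counterexamples are constructed for the purpose, and their failure is established along subsequences. The number of cells and the dimensions $k$ and $p$ are fixed throughout.

## Appendix

The letter $c$ denotes a constant that may change between occurrences. We use four known facts.

**(F1)** Let $\mathcal D$ be a countable class of VC dimension at most $V\ge1$. For $0<s\le N$, its traces on any $N$ points, viewed in $\{0,1\}^N$, contain a Hamming $s$-net of log-cardinality at most $cV\log(eN/s)$. For independent $Z_l\sim P_X$,

$$E\sup_{D\in\mathcal D}\Big|\sum_{l\le N}\{1_D(Z_l)-P_X(D)\}\Big|\le c\sqrt{VN}.$$

See van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1).

**(F2)** For every $\epsilon>0$, a separable VC class is covered by finitely many brackets $C^-\subset C\subset C^+$ with $P_X(C^+\setminus C^-)\le\epsilon$ (Adams and Nobel, 2012). Hence the class is totally bounded, and the ergodic theorem holds uniformly over it.

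**(F3)** The Littlestone dimension is infinite if and only if there are arbitrarily long sequences of points and sets with $x_i\in C_j\iff i\le j$. This is due to Shelah and Hodges; see Alon et al. (2019). Finiteness is therefore preserved by exchanging the roles of points and sets and, by the pigeonhole principle, by finite unions of classes. It also passes from $\mathcal C$ to $\mathcal C^{[a]}$ (Alon et al., 2020).

**(F4)** If $\mathcal D$ has Littlestone dimension at most $d\ge1$, then for every tree of points of depth $b$ and independent fair signs $s_i$,

$$E\sup_{D\in\mathcal D}\Big|\sum_{i\le b}s_i1_D\big(x(s_1,\dots,s_{i-1})\big)\Big|\le c\sqrt{db}$$

(Alon et al., 2021).

### Proof of Theorem 1

For an integer $K\ge1$, let $\phi_K(a)=\{a\log(eK/a)\}^{1/2}$, with $\phi_K(0)=0$. This function is increasing and concave on $[0,K]$.

**Lemma 1.** *Assume A0(i) and A1(i). Let the marks satisfy $|w_t|\le1$ and $E|w_t|\le\pi\le1$, with $w_t=0$ whenever $g_t(X_t)>K$. Let $\mathcal D$ be a countable class of VC dimension at most $V\ge1$ whose members have $P_X(D)\le\delta$. For $n\ge r$ and an absolute constant $c$,*

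$$E\sup_{D\in\mathcal D}|R_n(D)|\le c\sqrt{rV}\;\phi_K\Big(\min\big\{\pi,\ K\delta+c\sqrt{rVK/n}\big\}\Big).$$

*Proof.*

*Step 1: Reduction to signs.* Using independent auxiliary uniforms, let $\sigma_t=\operatorname{sign}(w_t)$ with probability $|w_t|/2$, and $\sigma_t=0$ otherwise. Given the whole process $W$, the mean of $\sigma_t$ is $w_t/2$. By Jensen's inequality, we may replace $w_t$ by $\sigma_t$ at the cost of a factor two.

Split the times into residue classes modulo $r$. Consider one class $t_1<\dots<t_{n'}$, where $n/(2r)\le n'\le2n/r$. Let $O_i$ record $\sigma_{t_i}$ and, if it is nonzero, $X_{t_i}$. The variables $O_1,\dots,O_{i-1}$ depend only on $\mathcal H_{t_i-r}$ and earlier auxiliary uniforms. For every Borel set $A$,

$$P(\sigma_t\ne0,\ X_t\in A\mid\mathcal H_{t-r})\le\tfrac12\int_Ag_t1\{g_t\le K\}\,dP_X,\qquad E[\sigma_t1_A(X_t)\mid\mathcal H_{t-r}]=0.$$

Given $O_1,\dots,O_{i-1}$, the law of $X_{t_i}$ restricted to $\{\sigma_{t_i}\ne0\}$ therefore has a $P_X$-density $h_i\le K/2$, with total mass $a_i\le1/2$. Given also this event and $X_{t_i}$, the sign is fair.

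*Step 2: Embedding in an independent sample.* Draw independent $Z_{il}\sim P_X$ for $i\le n'$ and $l\le K$. We generate a copy of $(O_i)$ sequentially. At step $i$, inspect $Z_{i1},\dots,Z_{iK}$ in order. If none has yet been accepted, accept $Z_{il}$ with probability

$$\frac{h_i(Z_{il})}{K-(l-1)a_i}\le1.$$

By induction, position $l$ is reached with probability $1-(l-1)a_i/K$. Acceptance at that position thus has density $h_i/K$, and the accepted point has density $h_i$. Give that point a fresh fair sign, and record zero if no point is accepted. The resulting sequence has exactly the law of $(O_i)$.

*Step 3: Chaining.* Put $N=n'K$ and condition on all the $Z_{il}$, writing $E_Z$ for the conditional expectation. Let $\zeta\in\{-1,0,1\}^N$ contain the signs of the accepted points and zeros elsewhere, and let $M=\|\zeta\|_1$. We must bound $E_Z\sup_{u\in\mathcal V}|\langle\zeta,u\rangle|$, where $\mathcal V$ is the set of traces of $\mathcal D$.

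Each sign is drawn after its point is accepted. Hence, for $u\in\{-1,0,1\}^N$ and real $\lambda$, successive conditioning gives

$$E_Z\exp\Big\{\lambda\langle\zeta,u\rangle-\tfrac12\lambda^2\sum_l|\zeta_lu_l|\Big\}\le1.$$

Let $\mathcal E$ be a finite set of such vectors with $\|u\|_1\le s$. Summing over $\pm u$, applying Jensen's inequality and optimizing in $\lambda$ yields

$$E_Z\max_{u\in\mathcal E}|\langle\zeta,u\rangle|\le\big\{2\min(E_ZM,s)\log(2|\mathcal E|)\big\}^{1/2}. \tag{3}$$

Set $s_0=\min(E_ZM,\max_{u\in\mathcal V}\|u\|_1)$. If $s_0=0$, the supremum vanishes. Otherwise, take nets from (F1) of radii $s_02^{-j}$, $j\ge0$. They equal $\mathcal V$ once the radius is below one. Link each member of the $j$th net to a nearest member of the preceding net. Applying (3) to the first net and to each set of links gives

$$E_Z\sup_{u\in\mathcal V}|\langle\zeta,u\rangle|\le c\sum_{j\ge0}\big\{Vs_02^{-j}\log(2^jeN/s_0)\big\}^{1/2}\le c\sqrt{Vn'}\,\phi_K(s_0/n').$$

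By (F1), $Es_0\le\min(n'\pi,\ N\delta+c\sqrt{VN})$. Use the concavity of $\phi_K$ and sum over the $r$ residue classes. $\square$

We now prove the theorem. By separability, it suffices to prove (2) for a countable class. The supremum in (2) is at most $2\sup_{D\in\mathcal D_\delta}|R_n(D)|$, where

$$\mathcal D_\delta=\{C\setminus C':P_X(C\triangle C')<\delta\}.$$

The VC dimension of $\mathcal D_\delta$ is bounded uniformly in $\delta$.

Let $A_{t0}=\{I_t\le1\}$ and $A_{tj}=\{4^{j-1}<I_t\le4^j\}$ for $j\ge1$, and put $K_j=\lceil\exp(4^j)\rceil$. These events are determined by $(\mathcal H_{t-1},X_t)$, and

$$\phi_{K_j}^2(\pi)\le\pi\{4^j+2+\log(1/\pi)\}. \tag{4}$$

In case (a), assume $|w_t|\le1$ and write $w_t=\sum_jw_t1_{A_{tj}}$. Each term is a mark. With $\pi_j=P(A_{tj})$,

$$\sum_{j\ge1}2^j\sqrt{\pi_j}\le4\int_0^\infty P(I_t>s^2)^{1/2}ds<\infty.$$

In particular $\pi_j\le c4^{-j}$, so (4) gives $\sum_j\phi_{K_j}(\pi_j)<\infty$. By Lemma 1, the $j$th term contributes at most $c\phi_{K_j}(\pi_j)$, uniformly in $n\ge r$ and $\delta$. Its contribution also tends to zero as $n\to\infty$ and then $\delta\downarrow0$. Dominated convergence proves (2).

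In case (b), let $A_{tij}$ be the intersection of $A_{tj}$ with $\{2^{i-1}<|w_t|\le2^i\}$, using $\{|w_t|\le1\}$ for $i=0$. Put

$$w_t^{ij}=w_t1_{A_{tij}}-E[w_t1_{A_{tij}}\mid\mathcal H_{t-1},X_t].$$

These marks sum absolutely in $L^1$ to $w_t$. The mark $2^{-i-1}w_t^{ij}$ is bounded by one and vanishes off $A_{tj}$. Its mean absolute value is at most

$$\pi_{ij}=P(A_{tij})\le c4^{-(i+j)(1+\eta)}.$$

By (4), $2^{i+1}\phi_{K_j}(\pi_{ij})\le c2^{-(i+j)\eta}\sqrt{1+i+j}$, which is summable. Thus (2) follows as before.

In both cases, the central limit theorem for stationary ergodic martingale differences (Billingsley, 1961) gives the finite-dimensional limits. Total boundedness and (2) then give weak convergence. $\square$

### Proof of Corollary 1

Let $\mu$ be the probability measure with density proportional to $(1+\|x\|)^{-k-1}$. Given $\mathcal H_{t-k-1}$, the vector $X_t$ has a $\mu$-density whose value at $X_t$ is

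$$c(1+\|X_t\|)^{k+1}\prod_{i=1}^kf_{t-i}(Y_{t-i}).$$

Averaging the conditional density gives $\bar f=dP_X/d\mu$, and dividing it by $\bar f$ gives $g_t$. Since $P\{\bar f(X_t)\le e^{-h}\}\le e^{-h}$, the positive part of $-\log\bar f(X_t)$ has all moments. Hence $I_t^+$ has a moment of order greater than one. $\square$

### Proof of Corollary 2

Adjoin independent uniforms $U_t'$ and fair signs $s_t$ to $W_t$. This preserves ergodicity. Let $(U_t^+,U_t^-)$ equal $(U_t,U_t')$ if $s_t=1$, and $(U_t',U_t)$ otherwise. By Jensen's inequality, the expected modulus of continuity is at most that of the process with summands

$$1_D(U_t,X_t)-1_D(U_t',X_t)=s_t1_D(U_t^+,X_t)-s_t1_D(U_t^-,X_t).$$

For either regressor $(U_t^\pm,X_t)$, the $s_t$ are marks and the information density is $I_t$. Thus (2) applies to both terms. The martingale central limit theorem completes the proof. $\square$

### Proof of Theorem 2

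Add the sets $\Gamma_j$ to the class in A2(i), and apply (2) to the $L$ centered row indicators. This gives the first assertion. By (F2), $\hat q(\hat\Gamma)\to_Pq$. With $\Lambda=\operatorname{diag}^{1/2}(v\otimes q)$, the martingale central limit theorem gives

$$\Lambda^{-1}\hat\xi(\Gamma,\theta_0)\to_dN(0,\Omega),\qquad\Omega=(\mathrm{Id}_L-\sqrt v\sqrt v^{\,\top})\otimes\mathrm{Id}_J. \tag{5}$$

The matrix $\Omega$ is an orthogonal projection of rank $J(L-1)$. $\square$

### Proof of Theorem 3

**Lemma 2.** *Assume $H_0$, A0 and A3(i)–(ii), and let $\mathcal C$ be a separable VC class. For every $M$ and $1\le\ell<L$, uniformly in $\|s\|\le M$ and $C\in\mathcal C$,*

$$n^{-1/2}\sum_{t=1}^n\big[1\{U_t(\theta_0+s/\sqrt n)\le\vartheta_\ell\}-1\{U_t\le\vartheta_\ell\}\big]1_C(X_t)=E[\dot\varphi_\ell(X_t)^\top s\,1_C(X_t)]+o_P(1).$$

*Proof.* For $a\in L^1(P_X)$, define

$$N_n(a)=n^{-1/2}\sum_{t=1}^n\big[1\{U_t\le\vartheta_\ell+a(X_t)/\sqrt n\}-1\{U_t\le\vartheta_\ell\}\big].$$

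Center each summand given $(\mathcal H_{t-1},X_t)$. The martingale part has variance at most $E|a(X_t)|/\sqrt n$. The remaining part is the sample mean of $a(X_t)$ truncated to $[-\vartheta_\ell\sqrt n,(1-\vartheta_\ell)\sqrt n]$. By the ergodic theorem, $N_n(a)\to_PEa(X_t)$.

By A3(i), the left side in the lemma equals $N_n(a_{n,s,C})$, where

$$a_{n,s,C}=\sqrt n\{\varphi_\ell(\cdot,\theta_0+s/\sqrt n)-\vartheta_\ell\}1_C.$$

Let $G_\rho(x)$ be the supremum, over $0<\|\theta-\theta_0\|\le\rho$, of the absolute first-order remainder of $\varphi_\ell(x,\theta)$ divided by $\|\theta-\theta_0\|$. Dominated convergence gives $EG_\rho(X_t)\to0$ as $\rho\downarrow0$.

Take a finite $\epsilon$-net of the ball $\|s\|\le M$ and brackets from (F2). For a nearest net point $s'$, a bracket containing $C$, and $n\ge M^2/\rho^2$,

$$|a_{n,s,C}-\dot\varphi_\ell^\top s'1_{C^-}|\le MG_\rho+\epsilon G+MG1_{C^+\setminus C^-}.$$

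The same bound holds with $\dot\varphi_\ell^\top s1_C$ in place of $a_{n,s,C}$. We obtain finitely many fixed brackets of arbitrarily small $L^1$ size. Since $N_n(a)$ is monotone in $a$, convergence at their endpoints proves the lemma. $\square$

By Lemma 2 and Theorem 2, every $\theta_n=\theta_0+O_P(n^{-1/2})$ satisfies

$$\hat\xi(\hat\Gamma,\theta_n)=\hat\xi(\Gamma,\theta_0)-B\sqrt n(\theta_n-\theta_0)+o_P(1). \tag{6}$$

Taking $\theta_n=\tilde\theta$ gives

$$\sqrt n(\hat\theta^*-\theta_0)=(B^\top\Lambda^{-2}B)^{-1}B^\top\Lambda^{-2}\hat\xi(\Gamma,\theta_0)+o_P(1).$$

Let $\Pi$ be the orthogonal projection onto the columns of $\Lambda^{-1}B$. Applying (6) again,

$$\hat X^2(\hat\Gamma,\hat\theta^*)=\|(\mathrm{Id}-\Pi)\Lambda^{-1}\hat\xi(\Gamma,\theta_0)\|^2+o_P(1).$$

For each $j$, the rows of $B$ sum to zero over $\ell$, so the range of $\Pi$ lies in that of $\Omega$. Thus $\Omega-\Pi$ is a projection of rank $J(L-1)-p$, and (5) gives the result. $\square$

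### Proof of Theorem 4

*Step 1: Batch frequencies.* We may assume that $\psi(h)\to0$. Otherwise replace it by $\min\{\psi(h),1/h\}$. For $j\ge0$, put

$$\Delta_j=\psi(2^{j+2})-\psi(2^{j+3}),\qquad\beta_d=2^{-j}\Delta_j\quad(2^j\le d<2^{j+1}).$$

Then

$$\sum_{d>h/2}\beta_d\le\psi(h)\quad(h\ge2),\qquad\sum_d\sqrt{\beta_d}=\infty. \tag{7}$$

The first assertion follows by telescoping. For the second, use $\psi(2^{j+2})^{1/2}\le\sum_{i\ge j}\Delta_i^{1/2}$ to obtain

$$\infty=\sum_j2^{j/2}\psi(2^{j+2})^{1/2}\le c\sum_i2^{i/2}\Delta_i^{1/2}=c\sum_d\sqrt{\beta_d}.$$

*Step 2: Construction of one stage.* Let $\{U_t\}$ and $\{V_t\}$ be independent sequences of independent uniforms, and put $w_t=1\{U_t\le\vartheta_1\}-v_1$. To *place* a regressor in an interval means to map $V_t$ affinely onto that interval.

Start from $X_t^0=V_t$. Stage $m\ge1$ overwrites a fraction at most $\eta_m=2^{-m-2}$ of the times, chosen independently of $U$ and $V$. Since $\sum_m\eta_m=1/4$, every process constructed has marginal density at least $3/4$ on $[0,1]$. Its median therefore lies in $[1/3,2/3]$.

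Suppose that $X^{m-1}$ has been constructed, with marginal distribution function $H$, and write $\eta=\eta_m$. Choose $D\ge2$ larger than every batch index used so far, and so large that:

- $\sum_{d>D}\beta_d\le\eta/8$;
- the closed interval $Q_D$ of length $3^{-D}$ centered at the median of $H$ has $H$-probability at most $\eta/8$.

By (7), choose $D'$ with $\sum_{D<d\le D'}\sqrt{\beta_d}\ge m$.

Let $n=n_m$ be a large prime, to be fixed in Step 3. Every $n$ time points, start an *episode* of length $\lfloor\eta n\rfloor$. The phase is uniform modulo $n$ and independent of everything else. Outside episodes, put $X_t^m=X_t^{m-1}$. Each episode has a search followed by a final batch.

The search runs through $d=D+1,\dots,D'$. Place the next $\lfloor\beta_dn\rfloor$ regressors in the middle third of $Q_{d-1}$, and let $S_d$ be the sum of their marks. Let $Q_d$ be the right third of $Q_{d-1}$ if $S_d>0$, and the left third otherwise. Batch $d$ then lies to the left of $Q_{D'}$ exactly when $S_d>0$.

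For the final batch, let $\tau$ be the midpoint of $Q_{D'}$, and put

$$\beta^-=\sum_{D<d\le D'}\beta_d1\{S_d>0\},\qquad\kappa=\tfrac12-(1-\eta)H(\tau)-\beta^-.$$

Our choices give $\eta/4\le\kappa\le5\eta/8$. Place the next $\lfloor\kappa n\rfloor$ regressors in $[0,1/8]$, and the rest of the episode in $[7/8,1]$. There is room to do so for large $n$. These two intervals lie on opposite sides of $Q_D$.

Include the clocks of all stages in $W_t$. With distinct primes, they form an ergodic rotation on a product of cyclic groups. Its product with the independent sequence $(U_t,V_t)$ is ergodic, so each $X^m$ is stationary and ergodic. Given $\mathcal H_{t-1}$, the variable $X_t^m$ is uniform on a known interval of length at least $3^{-D'}$. Theorem 1 therefore applies to each $X^m$.

*Step 3: The median split.* Hold $m,D,D'$ fixed and let $n\to\infty$. With probability at least $1-\eta$, the episode times in $\{1,\dots,n\}$ form one complete episode. Condition on a phase for which this occurs.

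Apply the uniform ergodic theorem to $X^{m-1}$, both on the whole sample and on the episode. Uniformly for $x\in Q_{D'}$, the empirical distribution function of $X^m$ is

$$(1-\eta)H(x)+\beta^-+\kappa+o_P(1)=\tfrac12+(1-\eta)\{H(x)-H(\tau)\}+o_P(1).$$

Since $H$ has density at least $3/4$, $\hat M_n\in Q_{D'}$ with probability tending to one. On that event,

$$\hat\xi_{11}(\hat\Gamma,\theta_0)=n^{-1/2}\sum_{D<d\le D'}S_d^++T_1+T_2,$$

where $T_1$ comes from the final batch and $T_2$ from times outside the episode.

The $S_d$ are independent. The first term has variance at most one, and its mean tends to $c_0\sum_{D<d\le D'}\sqrt{\beta_d}\ge c_0m$, where $c_0^2=v_1(1-v_1)/(2\pi)$. The term $T_1$ is a martingale sum with variance at most one.

The term $|T_2|$ is bounded by the sum of two suprema over half-lines of the marked process of $X^{m-1}$, one on the sample and one on the episode. By stationarity and Theorem 1, each converges in law to the maximum modulus of a Brownian motion with terminal variance at most one. Its limiting probability of exceeding $z$ is thus at most $z^{-2}$.

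We can consequently fix a prime $n_m\ge2^mn_{m-1}$, with $n_0=1$, such that the sample of size $n_m$ from $X^m$ satisfies

$$P\{\hat\xi_{11}(\hat\Gamma,\theta_0)\ge c_0m/3\}\ge1-\eta_m-c/m^2. \tag{8}$$

Here $c$ depends only on $v_1$.

*Step 4: The limiting process.* By the Borel–Cantelli lemma, each time belongs to finitely many episodes. Hence $X_t=\lim_mX_t^m$ exists and is stationary and ergodic. The probability that $\{1,\dots,n_m\}$ meets an episode of a later stage is at most

$$\sum_{j>m}(\eta_j+n_m/n_j)\to0.$$

Thus (8) holds for $X$ up to $o(1)$. Since $\hat X^2\ge\hat\xi_{11}^2$, the statistic diverges along $\{n_m\}$.

Given $\mathcal H_{t-1}$, the variable $X_t$ is uniform on a known interval. In search batch $d$, that interval has length $3^{-d}$, so $I_t\le d\log3+\log(4/3)\le2d$. At other times its length is at least $1/8$, so $I_t<3$. Batch $d$ occurs in at most one stage and has frequency at most $\beta_d$. By (7), $P(I_t>h)\le\psi(h)$ for $h\ge3$.

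Transform $X_t$ by its continuous, strictly increasing distribution function. This makes it uniform and changes neither $I_t$ nor the table. Setting $Y_t=F_{\theta_0}^{-1}(U_t\mid X_t)$ gives $H_0$. Finally, Lemma 2 shows that substituting a $\sqrt n$-consistent estimator changes $\hat\xi_{11}$ by $O_P(1)$. $\square$

### Proof of Theorem 5

*Step 1: The chain.* Put $b_m=\lceil\sqrt{n_m}\log n_m\rceil$. Choose the $n_m$ to increase so quickly that

$$n_m\ge2^mn_{m-1},\qquad b_{m-1}\le\log n_m,\qquad\sum_mb_m/n_m\le1/10.$$

Consider a countable state space with two states $o_-,o_+$ and, for each $m$, two complete binary trees $\mathcal T_m^-,\mathcal T_m^+$ of depth $b_m$. From an internal node, move to either child with probability $1/2$. From a leaf or from $o_\pm$, move to the root of each $\mathcal T_m^\pm$ with probability $1/(2n_m)$, and otherwise to $o_-$ or $o_+$ with equal probabilities.

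The trajectory consists of independent cycles. Each is a single visit to $o_\pm$ or a path from a root to a leaf. Their mean length is $1/\rho=1+\sum_mb_m/n_m$, so $10/11\le\rho\le1$. The chain is irreducible, aperiodic and positive recurrent. Its stationary version is therefore absolutely regular (Bradley, 2005).

Order the states as

$$o_-<\mathcal T_1^-<\mathcal T_2^-<\cdots<\mathcal T_2^+<\mathcal T_1^+<o_+,$$

placing each node between its left and right subtrees. In this order, assign to each state a subinterval of $[0,1]$ whose length is its stationary probability. Draw $Y_t$ uniformly in the interval of the current state, using fresh randomness. Then $\{Y_t\}$ is an absolutely regular Markov chain with uniform marginal and a transition density. When $X_t$ is at an internal node, $U_t>1/2$ exactly when the next move is to the right.

The information $I_t$ is at most minus the logarithm of the stationary probability of the state of $X_t$. In $\mathcal T_m^\pm$, that probability is at least $\rho2^{-b_m}/(2n_m)$, so $I_t\le cb_m$. For $a<1$,

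$$E(I_t^+)^a\le c+c\sum_mb_m^{1+a}/n_m<\infty.$$

*Step 2: The median split.* Take $n=n_m$ and $b=b_m$. The sample contains $\rho n+o_P(n)$ cycles. With probability tending to one, it meets no tree of index above $m$, and neither endpoint lies in a tree of index $m$. By the Poisson limit theorem, the probability that it contains exactly one cycle of index $m$ tends to $\rho e^{-\rho}>1/3$. Work on the intersection of these events.

Every other cycle lies on one side of $1/2$, chosen by a fair coin independently of its length. The difference between the numbers of their points on the two sides is therefore $O_P(\sqrt{nb_{m-1}})=o_P(b)$.

The cycle of index $m$ lies between these two groups. Hence the left cell consists of all the other points below $1/2$ and the leftmost $b/2+o_P(b)$ points of that cycle. The first group contributes a martingale sum of marks over a fixed set, which is $O_P(\sqrt n)$.

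In the cycle of index $m$, the nodes to the left of the terminal leaf are exactly those at which the path moved right. There are $b/2+O_P(\sqrt b)$ of them, and each has mark $1\{U_t\le1/2\}-1/2=-1/2$. Thus

$$\sqrt n\,\hat\xi_{11}(\hat\Gamma,\theta_0)=-b/4+o_P(b).$$

Since $b/\sqrt n\to\infty$, the result follows. $\square$

### Proof of Theorem 6

*Step 1: Reduction to countably many regressor values.* Assume (i). Let $\mathcal D$ be $\mathcal C^{[a]}$ together with finitely many additional Borel sets. It is separable and, by (F3), has Littlestone dimension at most some finite $d\ge1$.

Let $D_1,D_2,\dots$ enumerate its countable approximating subclass. The law of $(1_{D_i}(X_t))_{i\ge1}$ is purely atomic. Otherwise, every cylinder with positive mass under its nonatomic part could be split by some coordinate into two such cylinders. Repeating the split would give shattered trees of every depth with points and sets exchanged, contradicting (F3).

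Hence there are countably many disjoint sets $A_i$, of positive probability and total probability one, each contained in or disjoint from every member of $\mathcal D$. Let $T_N$ be the complement of $A_1\cup\dots\cup A_N$. If $P_X(D\triangle D')<\min_{i\le N}P_X(A_i)$, then $D$ and $D'$ differ only on $T_N$.

*Step 2: Sufficiency.* Assume $|w_t|\le1$, and put $\pi=P_X(T_N)$. If $\pi=0$, the set $T_N$ contributes nothing. Otherwise, round the marks $w_t1_{T_N}(X_t)$ as in Step 1 of Lemma 1. Divide the nonzero terms into consecutive groups of size $b=\lceil n\pi\rceil$. The expected number of groups is at most two.

Once a group starts, its points are chosen by a randomized rule from earlier outcomes, and each then receives a fair sign. Completing an unfinished group with arbitrary points and fresh signs cannot decrease the expected supremum, by Jensen's inequality. Generate the rule from independent uniforms and condition on them. It becomes a tree, so (F4) bounds the conditional contribution of each group by $c\sqrt{db}$. Therefore

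$$E\sup_{D\in\mathcal D}|R_n(D\cap T_N)|\le c\sqrt{d(\pi+1/n)}.$$

Letting $N\to\infty$ proves (2) for $\mathcal D$. Since $\mathcal D$ is also VC, (ii) and (iii) follow as in Theorems 1 and 2.

*Step 3: Necessity.* Suppose that the dimension is infinite. Choose $C_0\in\mathcal C$ and a two-point set $S_0$ that it separates. By (F3), a subclass with a common trace on $S_0$ has infinite dimension. Either its members separate $S_0$, or their symmetric differences with $C_0$ do. Taking symmetric differences with a fixed set preserves the dimension. We obtain $\mathcal D_0\subset\mathcal C^{[2]}$ of infinite dimension, whose common trace on $S_0$ is one point.

Choose primes $n_m\ge2^mn_{m-1}$ such that $b_m=\lceil n_m^{2/3}\rceil$ satisfies $\sum_mb_m/n_m\le1/2$. Given $\mathcal D_{m-1}$, take a tree of depth $b_m$ shattered by a finite subclass $\mathcal E_m$. Its points lie outside $S_{m-1}$, because all members agree there. Add these points to form $S_m$. Then choose $\mathcal D_m\subset\mathcal D_{m-1}$ of infinite dimension with a common trace on $S_m$. Let $\Gamma_1$ be the union of these traces and $\Gamma_2$ its complement.

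Start with independent regressors uniform on $S_0$. As in Theorem 4, let stage $m$ overwrite episodes of length $b_m$, with period $n_m$ and an independent uniform phase. In an episode, the regressor descends the $m$th tree, taking sign $1$ exactly when $U_t\le\vartheta_1$. The limiting process is stationary and ergodic. With $Y_t=F_{\theta_0}^{-1}(U_t\mid X_t)$, it satisfies $H_0$, and both limiting cells have positive probability.

Put $w_t=1\{U_t\le\vartheta_1\}-v_1$. For $n_m\le n<n_{m+1}$, let $\hat\Gamma_1$ maximize $R_n$ over $\mathcal E_m$, and let $\hat\Gamma_2$ be its complement. Then

$$P_X(\hat\Gamma_1\triangle\Gamma_1)\le\sum_{j\ge m}b_j/n_j\to0,$$

so A2(ii) holds. With probability tending to one, a sample of size $n_m$ contains one complete episode of stage $m$ and meets no later episode. The member of $\mathcal E_m$ corresponding to its path contains exactly the episode points with positive marks. The other observations contribute $\sum_tw_t1_{\Gamma_1\cap S_{m-1}}(X_t)=O_P(\sqrt{n_m})$. Hence

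$$\sqrt{n_m}\,R_{n_m}(\hat\Gamma_1)\ge v_1(1-v_1)b_m+o_P(b_m).$$

Since $b_m/\sqrt{n_m}\to\infty$, both (ii) and (iii) fail. $\square$
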